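# On Successful Markovian Couplings of Lévy Processes: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two copies of a Lévy process with transition densities can always be coupled so that they meet. We study whether this can be done by a *Markovian* coupling. Let $0<\alpha\le\beta\le 2$, and consider the Lévy processes on $\mathbb R^d$ whose characteristic exponent satisfies $|\xi|^{\alpha-o(1)}\le \operatorname{Re}\psi(\xi)\le|\xi|^{\beta+o(1)}$ at infinity. We prove that all of them admit a successful Markovian coupling if and only if
$$\frac1\alpha-\frac1\beta<\frac12+\frac2d .$$
When the inequality holds, the coupling can be chosen Feller, and the Lévy measure need not be symmetric or have an absolutely continuous part. When it fails, the class contains a process with smooth densities whose copies almost surely never meet under any immersion coupling, unless their initial difference lies in a fixed countable set. In particular, the critical value of the lower Blumenthal–Getoor index is $d/(d+2)$. The existence proof attaches a norm on the group $\mathbb R^d$ to the couplings of the Lévy measure with itself, and studies this norm by methods of additive combinatorics.

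## 1. Introduction

A *coupling* of two stochastic processes is a realization of both on one probability space. Its oldest use is to bring together two copies of a Markov process started at different points $x,y$. If the copies meet at time $T$ and agree afterwards, the transition probabilities satisfy
$$d_{\rm TV}\big(P_t(x,\cdot),P_t(y,\cdot)\big)\le \mathbb P(T>t).$$
The coupling is *successful* if $T<\infty$ almost surely.

For Lévy processes, the existence of successful couplings is well understood. Schilling and Wang [18] showed that transition densities are enough. Schilling, Sztonyk and Wang [17] derived sharp total variation bounds from the growth of the characteristic exponent. The couplings supplied by such results may, however, look into the future. The couplings used in stochastic analysis are usually *Markovian*: the pair is itself a Markov process and can be studied through its generator. Schilling and Wang raised the problem of constructing a successful Markovian coupling once a successful coupling is known to exist. The general constructions found since then rely on reflection symmetry, or on an overlap between the Lévy measure and its translates.

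Another line of work, begun by Chen [5], treats the choice of a Markovian coupling as a transport problem. Kang and Lim [7] solved it for Lévy processes with finite second moments and the quadratic cost, by means of optimal transport between Lévy measures. They also showed that for this cost there is no infinitesimal *optimality gap* between Markovian and arbitrary couplings. The meeting problem corresponds to the cost $\mathbf 1_{\{x\ne y\}}$, for which the infinitesimal problem says little. If the Lévy measure is singular, then from almost every position no single jump of the pair can make the copies meet. A meeting has to be prepared over infinitely many scales.

This paper has two aims. The first is to construct successful Markovian couplings from the growth of the characteristic exponent alone, provided its lower and upper growth rates are not too far apart. The second is to show that our bound on these rates is exact. Beyond it the optimality gap can be total: arbitrary couplings drive the cost $\mathbb P(X_t\ne Y_t)$ to zero, while every Markovian coupling keeps it equal to one for all time.

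Section 2 formulates the problem and states the results, Theorems 2.4 and 2.6 and Corollary 2.8. The organization of the paper is described at the end of that section.

### List of symbols and notations

| Symbol | Meaning |
|---|---|
| $B_r$ | Open Euclidean ball of radius $r$ about the origin |
| $\nu,\ \Sigma$ | Lévy measure and Gaussian covariance matrix |
| $q$ | Real part of the characteristic exponent |
| $\mathcal G_d(\alpha,\beta)$ | Lévy processes on $\mathbb R^d$ with indices between $\alpha$ and $\beta$ |
| $Z,\ T$ | Difference $X-Y$ and meeting time |
| $\gamma,\ \mathcal L_\gamma$ | A move, and the generator it induces on $Z$ |
| $\Delta_wf(z)$ | $f(z+w)+f(z-w)-2f(z)$ |
| $V=V_L,\ U(\eta)$ | Coupling norm and its ball $\{V<\eta\}$ |
| $[x],\ \lVert x\rVert$ | Representative of $x\in\mathbb R$ modulo $2\pi$ in $(-\pi,\pi]$, and its absolute value |
| $c,\ C$ | Positive constants that may change from line to line |

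## 2. Framework, Research Problem, and Main Results

### 2.1. Lévy processes and their indices

Let $X$ be a Lévy process on $\mathbb R^d$ with Gaussian covariance $\Sigma$, Lévy measure $\nu$ and exponent $\psi$, so that $\mathbb E e^{i\xi\cdot(X_t-X_0)}=e^{-t\psi(\xi)}$. We write
$$q(\xi)=\operatorname{Re}\psi(\xi)=\tfrac12\,\xi\cdot\Sigma\xi+\int(1-\cos\xi\cdot u)\,\nu(du).$$
The lower and upper limits of $\log q(\xi)/\log|\xi|$ as $|\xi|\to\infty$ are called the *lower* and *upper index*, after Blumenthal and Getoor [1]. The upper index is at most $2$.

**Definition 2.1.** For $0<\alpha\le\beta\le2$, the class $\mathcal G_d(\alpha,\beta)$ consists of the Lévy processes on $\mathbb R^d$ with lower index at least $\alpha$ and upper index at most $\beta$.

By Fourier inversion, every such process has $C^\infty$ transition densities. We shall use the elementary bound
$$\frac1{|B_1|}\int_{B_1}(1-\cos\zeta\cdot u)\,d\zeta\ge c\min\{1,|u|^2\}. \tag{2.1}$$
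It gives $\nu(|u|>s)\le C\sup_{|\xi|\le1/s}q(\xi)$. Hence, for a process in $\mathcal G_d(\alpha,\beta)$ and any $\beta'>\beta$,
$$\nu(|u|>s)\le Cs^{-\beta'},\qquad 0<s\le1. \tag{2.2}$$

### 2.2. Markovian and immersion couplings

**Definition 2.2.** Fix a Lévy process with semigroup $\{P_t\}$.

(i) A *Markovian coupling* is a time-homogeneous càdlàg Markov process $(X,Y)$ on $\mathbb R^{2d}$ such that $\mathbb E^{(x,y)}f(X_t)=P_tf(x)$ and $\mathbb E^{(x,y)}f(Y_t)=P_tf(y)$ for all bounded Borel $f$. It is a *Feller coupling* if its semigroup is strongly continuous on $C_0(\mathbb R^{2d})$.

(ii) An *immersion* (or *co-adapted*) *coupling* is a pair $(X,Y)$ of copies of the process, adapted to a common filtration $\{\mathcal F_t\}$, such that for $s<t$ each of $X_t-X_s$ and $Y_t-Y_s$ is independent of $\mathcal F_s$.

The *meeting time* is $T=\inf\{t\ge0:X_t=Y_t\}$. A Markovian coupling is *successful* if $T<\infty$ almost surely from every starting pair.

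Every Markovian coupling is an immersion coupling.

**Problem 2.3** (Successful Markovian coupling problem). For which $d,\alpha,\beta$ does every process in $\mathcal G_d(\alpha,\beta)$ admit a successful Markovian coupling?

### 2.3. Existing results

Without the Markov requirement there is no restriction. By [18, Theorem 4.1], a Lévy process with transition densities admits successful couplings from all pairs of points, and
$$d_{\rm TV}\big(P_t(x,\cdot),P_t(y,\cdot)\big)\le C(1+|x-y|)\,t^{-1/2}. \tag{2.3}$$

The Markovian constructions known to us are of two kinds. The first adapts the reflection coupling of Lindvall and Rogers [13]. It applies to subordinate Brownian motions [2] and, under further conditions, to Lévy measures with a rotationally symmetric part [10, 15]. The second descends from the couplings of Ornstein and Mineka [12]. It includes the refined basic coupling of Luo and Wang [14], and it requires $\nu\wedge(\delta_z*\nu)\neq0$ for all small $z$. This forces $\nu$ to have an absolutely continuous part. Liang, Schilling and Wang [10] give a common treatment of both kinds.

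Optimal immersion couplings for concave costs were found by Kendall, Majka and Mijatović [8] for one-dimensional processes with finite unimodal Lévy measure. Lim and Ooi [11] extended the quadratic optimality of [7] to all immersion couplings. It is also known that Markovian couplings of some Markov chains are slower than the best couplings [4, 16]. We know of no earlier criterion for Problem 2.3 in terms of $q$ alone, and of no earlier Lévy process with smooth densities for which all Markovian couplings were shown to fail.

### 2.4. Main results

Our first theorem gives existence.

**Theorem 2.4** (Existence of successful Feller couplings). *Let $0<\alpha\le\beta\le2$ satisfy*
$$\frac1\alpha-\frac1\beta<\frac12+\frac2d. \tag{2.4}$$
*For every process in $\mathcal G_d(\alpha,\beta)$ and every $\theta\in(0,1)$ there are a Feller coupling and constants $C,\varepsilon>0$ such that $X_t=Y_t$ for $t\ge T$ and*
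$$\mathbb P^{(x,y)}(T>t)\le C\max\{|x-y|^\varepsilon,|x-y|^\theta\}\;t^{-\theta/2},\qquad x,y\in\mathbb R^d,\ t>0. \tag{2.5}$$

**Remark 2.5.** Condition (2.4) always holds when $\alpha=\beta$. The theorem therefore covers every nondegenerate stable process, whatever its spectral measure.

The exponent of $t$ in (2.5) cannot exceed $1/2$ when the process has finite variance. To see this, take $\xi$ parallel to $x-y$ with $|\xi|=t^{-1/2}$ in the inequality $|e^{i\xi\cdot(x-y)}-1|e^{-tq(\xi)}\le2\mathbb P(T>t)$.

Our second theorem shows that (2.4) is sharp, including the case of equality.

**Theorem 2.6** (Nonexistence). *Let $0<\alpha\le\beta\le2$, and suppose that (2.4) fails. Then there are a symmetric pure jump process in $\mathcal G_d(\alpha,\beta)$ with bounded jumps, and a countable subgroup $G\subset\mathbb R^d$, with the following property. Under every immersion coupling started at $(x,y)$ with $x-y\notin G$, one has $T=\infty$ almost surely.*

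**Remark 2.7.** For this process and such $x,y$, the optimal transport cost between $P_t(x,\cdot)$ and $P_t(y,\cdot)$ for $\mathbf 1_{\{x\neq y\}}$ tends to zero by (2.3). Every Markovian coupling has cost $1$ at every time.

The two theorems solve Problem 2.3. Taking $\beta=2$ removes the upper index from the hypotheses.

**Corollary 2.8** (Critical lower index). *Every Lévy process on $\mathbb R^d$ with lower index greater than $d/(d+2)$ admits a successful Feller coupling. There is a Lévy process on $\mathbb R^d$ with lower index equal to $d/(d+2)$ that admits no successful Markovian coupling.*

On the line the critical index is $1/3$. The bound $q(\xi)\ge c|\xi|$ at infinity is sufficient in every dimension.

### 2.5. Discussion, methods of proof, and organization

The following heuristic explains (2.4). Jumps of size $s$ may have total rate $\Lambda\approx s^{-\beta}$. Spread this rate over slightly more than $\Lambda$ generic atoms, so that each atom is rare. The differences of these atoms are spaced about $\rho=s\Lambda^{-2/d}$ apart. Suppose that all smaller jumps together have variance below $\rho^2$. Then a coupling can finish only by producing one prescribed rare difference. The smaller jumps contribute at most $\rho^2|\xi|^2$ to $q$, so $q$ stays at level $\Lambda$ up to the frequency $\Lambda^{1/2}/\rho=\Lambda^{1/2+1/\beta+2/d}$. This is compatible with lower index $\alpha$ exactly when (2.4) fails.

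The main difficulty is to show that no other obstruction exists. We work with couplings of Lévy measures in which the origin is an unlimited reservoir, as in [6, 7, 9]. Rather than guess a good coupling, we study the least cost $V(z)$ of reducing a difference $z$ to a given small scale. The function $V$ is subadditive. We prove that jumps with large $V$ have small total rate. We also prove that if $V$ is large at a point near the origin, then the jumps with small $V$ are nearly annihilated by one high frequency. At suitable multiples of that frequency, $q$ is then too small.

Several ingredients come from additive combinatorics. We use popular differences and Bogolyubov's Fourier argument [20]. We also compare small group elements through the multiples at which they leave a neighbourhood, as in the escape norms of [3]. The proof of Theorem 2.6 bounds the rate of the last step of a coupling, an idea used for finite chains in, for example, [16, Proposition 1.3].

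*Future directions.* Our results concern classes of processes, and do not decide whether a given process beyond the threshold has a successful Markovian coupling. We also leave open the best exponent $\varepsilon$ in (2.5), and the corresponding threshold for stochastic differential equations with Lipschitz drift.

*Organization.* Section 3 introduces the coupling norm, and Section 4 proves that it decays at small scales. Section 5 builds the coupling and proves Theorem 2.4. Section 6 proves Theorem 2.6. Two technical lemmas are proved in the appendices.

## 3. Lévy Couplings and the Coupling Norm

In Sections 3, 4 and 5.1 we assume that $\Sigma=0$ and that $\nu\ne0$ is supported in $\overline{B_1}$. We put $\mathfrak m=\int|u|^2d\nu$. The general case is reduced to this one in Section 5.2.

### 3.1. Moves

**Definition 3.1.** A *move* is a nonzero finite measure $\gamma$ on $\mathbb R^{2d}\setminus\{(0,0)\}$ that is invariant under $(u,v)\mapsto(v,u)$ and satisfies $\gamma(A\times\mathbb R^d)\le\nu(A)$ for all Borel $A\subset\mathbb R^d\setminus\{0\}$. Its mass is denoted by $|\gamma|$.

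Placing the unused part of $\nu$ on the diagonal turns a move into a Lévy coupling of $\nu$ with itself in the sense of [7]. If $\mathcal J_0$ generates the synchronous coupling, the resulting Lévy process on $\mathbb R^{2d}$ has generator
$$\mathcal J_\gamma f(x,y)=\mathcal J_0f(x,y)+\int\big[f(x+u,y+v)-f(x+u,y+u)\big]\,d\gamma(u,v). \tag{3.1}$$
By the symmetry of $\gamma$, both coordinates are copies of the original process. Their difference has generator
$$\mathcal L_\gamma f(z)=\int\big[f(z+u-v)-f(z)\big]\,d\gamma=\frac12\int\Delta_{u-v}f(z)\,d\gamma. \tag{3.2}$$

Moves form a convex set, and each satisfies $\int|u-v|^2d\gamma\le4\mathfrak m$. The simplest example pairs jumps with the origin:
$$\gamma^A=\nu|_A\otimes\delta_0+\delta_0\otimes\nu|_A,\qquad 0<\nu(A)<\infty.$$

### 3.2. The coupling norm

Call a bounded continuous function $f$ a *subsolution* if $\mathcal L_\gamma f\ge-1$ for every move $\gamma$. For $L\ge1$ let $g_L(z)=\min\{1,L|z|\}$.

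**Proposition 3.2.** *There is a largest subsolution $V=V_L$ below $g_L$. It has the following properties.*

(i) *$V$ is nonnegative, even and subadditive, and $V(0)=0$.*

(ii) *$V(z)\ge c_0\min\{1,|z|^2\}$, with $c_0>0$ independent of $L$.*

(iii) *For each $\delta>0$ there is a continuous $W$ with $V\le W\le g_L$, and $W\le V+\delta$ on $\overline{B_1}$, such that whenever $W(z)<g_L(z)$, some move satisfies $\mathcal L_\gamma W(z)=-1$.*

We call $V$ the *coupling norm*. It is the dual form of a control problem in which one pays for the time spent and pays $g_L(Z)$ on stopping.

*Proof.* For a finite set $S$ of moves define
$$\mathsf T_Sf=\min\Big\{g_L,\ \min_{\gamma\in S}\Big(f+\frac{1+\mathcal L_\gamma f}{|\gamma|}\Big)\Big\}.$$
The function $f+\mathcal L_\gamma f/|\gamma|$ is an average of translates of $f$. Hence $\mathsf T_S$ is monotone and preserves the class of nonnegative $L$-Lipschitz functions. The iterates $\mathsf T_S^ng_L$ therefore decrease to an $L$-Lipschitz fixed point $W_S\ge0$. It satisfies $\mathcal L_\gamma W_S\ge-1$ for all $\gamma\in S$, with equality for some $\gamma\in S$ at each point where $W_S<g_L$.

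The functions $W_S$ decrease as $S$ grows. Put $V=\inf_SW_S$. By equicontinuity, $W_{S_n}\to V$ locally uniformly along some increasing sequence $S_n$, and this remains true if any given move is added to all $S_n$. So $V$ is a subsolution and (iii) holds. Any subsolution $f\le g_L$ satisfies $f\le\mathsf T_Sf$, hence $f\le W_S$ for every $S$. Thus $V$ is the largest one.

By (3.2), $V(-\,\cdot)$ is a subsolution, so $V$ is even. For fixed $w$, the function $V(\cdot+w)-g_L(w)$ is a subsolution below $g_L$, because $g_L$ is subadditive. Therefore $V(z+w)\le V(z)+g_L(w)$. This says that, for fixed $z$, the subsolution $V(z+\cdot)-V(z)$ lies below $g_L$. It then lies below $V$, which proves (i).

Finally, $2c_0|z|^2/(1+|z|^2)$ has Hessian bounded by $Cc_0$. By (3.2), it is a subsolution below $g_L$ when $c_0$ is small in terms of $\mathfrak m$. This gives (ii). ∎

Write $U(\eta)=\{V<\eta\}$, and $|U(\eta)|$ for its Lebesgue measure. For $\eta\le c_0$ we have $B_{\eta/L}\subset U(\eta)\subset B_1$. Consequently
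$$|U(\eta')|\le L^{2d}\,|U(\eta)|,\qquad 1/L\le\eta\le\eta'\le c_0. \tag{3.3}$$

The next lemma is a form of the Mineka coupling that tolerates errors measured by $V$.

**Lemma 3.3.** *Let $w\in\mathbb R^d$, and let $\gamma$ be a move such that $\min_\pm V(u-v\pm w)\le\delta$ for $\gamma$-almost every $(u,v)$. Then $V(w)\le2\sqrt{\delta+1/|\gamma|}$.*

*Proof.* Put $h=\delta+1/|\gamma|$. By (3.2) and subadditivity, $-1\le\frac12|\gamma|(\Delta_wV+2\delta)$. So $\Delta_wV\ge-2h$ everywhere. Summing twice along the multiples of $w$ gives $1\ge V(nw)\ge nV(w)-hn(n-1)$. Take $n=\lceil h^{-1/2}\rceil$. ∎

## 4. Decay of the Coupling Norm

The main result of this section is the following.

**Theorem 4.1.** *Suppose that the process belongs to $\mathcal G_d(\alpha,\beta)$ and that (2.4) holds. Then there is $\varepsilon_0>0$ such that, for all large $L$,*
$$V_L(z)\le L^{-\varepsilon_0}\qquad\text{whenever }|z|\le2/L.$$

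### 4.1. Two estimates and the proof of Theorem 4.1

We split the jumps into expensive and cheap ones according to the size of $V$. The next two estimates need no assumption on the indices.

**Proposition 4.2** (Expensive jumps). *For $L\ge1$, $\eta\in(0,1)$ and $s>0$,*
$$\nu\{u:|u|\le s,\ V(u)>\eta\}\le C_d\,\eta^{-2d-3}(1+sL)^{d/2}.$$

**Proposition 4.3** (Cheap jumps). *For each $\delta\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for all large $L$. If $V(z)\ge L^{-\varepsilon_0}$, then some $\xi\in\mathbb R^d$ satisfies*
$$|\xi\cdot z|\ge1,\qquad\int_{\{V\le L^{-\delta}\}}\|\xi\cdot u\|^2\,\nu(du)\le L^\delta.$$

*Proof of Theorem 4.1.* By (2.4), we may choose $\alpha'<\alpha$ and $\beta'>\beta$ such that
$$p:=\alpha'\Big(\frac12+\frac1{\beta'}+\frac2d\Big)>1.$$
Choose $\delta\in(0,1)$ with $(2d+3)\,\delta\,(1/\beta'+2/d)<p-1$, and take $\varepsilon_0$ from Proposition 4.3.

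Suppose that $V(z)>L^{-\varepsilon_0}$ for some $|z|\le2/L$. The corresponding frequency satisfies $|\xi|\ge L/2$. Define $\Lambda$, $s$ and $n$ by
$$L=\Lambda^{1/\beta'+2/d},\qquad s=\Lambda^{-1/\beta'},\qquad n=\lceil\Lambda^{1/2}\rceil.$$
Since $1-\cos nx\le\frac12n^2\|x\|^2$, the two propositions and (2.2) give
$$q(n\xi)\le\tfrac12n^2L^\delta+CL^{(2d+3)\delta}(1+sL)^{d/2}+Cs^{-\beta'}\le CL^{(2d+3)\delta}\Lambda.$$
The lower index gives $q(n\xi)\ge(nL/2)^{\alpha'}\ge c\Lambda^p$. By the choice of $\delta$, these bounds are incompatible for large $L$. ∎

### 4.2. Expensive jumps (proof of Proposition 4.2)

Let $A=\{|u|\le s,\ V(u)>\eta\}$. Its mass is finite, because $|u|>\eta/L$ on $A$. We first claim that
$$\nu\{u:V(u-w)\le\eta^2/8\}\le4\eta^{-2},\qquad w\in A. \tag{4.1}$$
Call this set $E$. We have $V>\eta/2$ on $E$, so $\nu(E)<\infty$. If $\nu(E)>0$, Lemma 3.3 for the move $\gamma^E$ gives $\eta^2<\eta^2/2+2/\nu(E)$. This proves (4.1).

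Put $\delta=(\eta^2/32)^2$ and $r=\delta/(L\sqrt d)$. For $i,j\in\mathbb Z^d$ let
$$Q_i=r\big(i+[0,1)^d\big),\qquad p_i=\nu(A\cap Q_i),\qquad\kappa_j=\sum_i\min\{p_i,p_{i+j}\}.$$
If $u\in Q_{i+j}$ and $v\in Q_i$, then $V(u-v-rj)\le\delta$. Taking $j=0$ and using (4.1), we get $p_i\le4\eta^{-2}$.

Call $j$ *popular* if $\kappa_j\ge1/\delta$. Let $\nu_i$ be the normalized restriction of $\nu$ to $A\cap Q_i$. For popular $j$, the measure
$$\frac12\sum_i\min\{p_i,p_{i+j}\}\,(\nu_i\otimes\nu_{i+j}+\nu_{i+j}\otimes\nu_i)$$
is a move of mass $\kappa_j$. Lemma 3.3 gives $V(rj)\le2\sqrt{2\delta}$. Hence $V(u-v)\le4\sqrt\delta=\eta^2/8$ for all $i$, $u\in Q_{i+j}$ and $v\in Q_i$.

Now expand $\nu(A)^2=\sum_j\sum_ip_ip_{i+j}$. By (4.1), the popular $j$ contribute at most $4\eta^{-2}\nu(A)$ in total. Any other $j$ contributes at most $\kappa_j\max_ip_i\le4\eta^{-2}\delta^{-1}$. At most $C(1+s/r)^d$ values of $j$ contribute at all. Therefore
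$$\nu(A)^2\le4\eta^{-2}\nu(A)+C\eta^{-2}\delta^{-d-1}(1+sL)^d,$$
and the proposition follows. ∎

### 4.3. Cheap jumps (proof of Proposition 4.3)

Fix $D\ge1$ and put $K=8D^{3/2}$. Call a scale $\eta>0$ *regular* if
$$\eta\le\min\{c_0/9,\ 1/(4K)\}\qquad\text{and}\qquad|U(4\eta)|\le D\,|U(\eta)|.$$
For any $\eta>0$ define
$$\Xi(\eta)=\{\xi:\|\xi\cdot u\|\le KV(u)/\eta\text{ for all }u\},\qquad|u|_\eta=\sup_{\xi\in\Xi(\eta)}\|\xi\cdot u\|.$$
Both decrease as $\eta$ increases, and $|\cdot|_\eta$ is continuous. The first lemma is a version of Bogolyubov's argument. It says that at a regular scale these frequencies detect the points of large norm.

**Lemma 4.4.** *If $\eta$ is regular, there is a probability measure $\mu$ on $\Xi(\eta)$ such that*
$$V(z)\ge8\eta\quad\Longrightarrow\quad\int\cos(\xi\cdot z)\,\mu(d\xi)\le\tfrac12.$$

*Proof.* Let $f=(2-V/\eta)_+$. This function is even and has compact support, so $\hat f$ is real. Also $\|f\|_1\ge|U(\eta)|$ and $\|f\|_2^2\le2\|f\|_1$. By subadditivity, $f*f$ vanishes outside $U(4\eta)$, and $f^{*4}$ vanishes outside $U(8\eta)$. The Cauchy–Schwarz inequality gives
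$$I:=(2\pi)^{-d}\int\hat f^{\,4}=\|f*f\|_2^2\ge\frac{\|f\|_1^4}{|U(4\eta)|}\ge\frac{\|f\|_1^3}{D}.$$

Let $\Omega=\{|\hat f|\ge(6D)^{-1/2}\|f\|_1\}$. By Plancherel's theorem, the complement of $\Omega$ contributes at most $\|f\|_1^2\|f\|_2^2/(6D)\le I/3$ to $I$. Let $\mu$ be the probability measure proportional to $\mathbf 1_\Omega\hat f^{\,4}d\xi$. If $V(z)\ge8\eta$, then $\int\hat f^{\,4}\cos(\xi\cdot z)\,d\xi=0$. Hence $\int\cos(\xi\cdot z)\,d\mu\le(I/3)/(2I/3)=\frac12$.

It remains to check that $\Omega\subset\Xi(\eta)$. For every $u$,
$$|e^{i\xi\cdot u}-1|\,|\hat f(\xi)|\le\|f(\cdot+u)-f\|_1\le2|U(2\eta)|\frac{V(u)}\eta\le2D\|f\|_1\frac{V(u)}\eta.$$
The inclusion follows from $\|x\|\le\frac\pi2|e^{ix}-1|$ and $\pi\sqrt6<8$. ∎

The second lemma is the central step. We postpone its proof to Section 4.4.

**Lemma 4.5.** *Let $\eta$ be regular, let $\eta'\ge20K\eta$, and let $E\subset\{V\le\eta/(2K)\}$ be a Borel set. Then*
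$$\int_E|u|_{\eta'}^2\,d\nu\le16\eta^2\int_E|u|_\eta^2\,d\nu+\eta^{-6}\,\frac{|U(9\eta)|}{|U(\eta^5)|}.$$

*Proof of Proposition 4.3.* Set
$$J=\lceil4d/\delta\rceil,\qquad\varepsilon_0=20^{-J}\delta/4,\qquad N=\lceil1/\varepsilon_0\rceil,\qquad D=4^{4d(N+1)/\varepsilon_0}.$$
None of these depends on $L$, which is taken large throughout.

We first find a long range of scales with little volume growth. Apply (3.3) to the scales $L^{-20^j\varepsilon_0}$, $0\le j\le J$. By the pigeonhole principle, one of them, say $t$, satisfies
$$t\le L^{-\varepsilon_0},\qquad t^{20}\ge L^{-\delta/4},\qquad|U(t)|\le L^{\delta/2}\,|U(t^{20})|. \tag{4.2}$$

Next we find regular scales in this range. For $0\le i\le N$, consider the interval
$$\big[t^{2+(2i+1)/(N+1)},\ t^{2+2i/(N+1)}\big].$$
It contains at least $\varepsilon_0\log_4L/(2N+2)$ consecutive intervals of the form $[\eta,4\eta]$. By (3.3) and the choice of $D$, it contains a regular scale $\eta_i$. These scales satisfy $t^4\le\eta_i\le t^2$ and $\eta_i/\eta_{i+1}\ge t^{-1/(N+1)}\ge20K$.

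Let $E=\{V\le L^{-\delta}\}$ and $\mathcal E_i=\int_E|u|_{\eta_i}^2d\nu$. Since $L^{-\delta}\le t^{80}$, Lemma 4.5 applies to each pair $\eta=\eta_{i+1}$, $\eta'=\eta_i$. With (4.2), it gives
$$\mathcal E_i\le16t^4\,\mathcal E_{i+1}+t^{-24}L^{\delta/2}\le16t^4\,\mathcal E_{i+1}+L^{4\delta/5}.$$
From $V(u)\le L|u|$ we have $\mathcal E_N\le(KL/t^4)^2\mathfrak m\le L^3$. Since $t^{4N}\le L^{-4}$, iteration yields
$$\mathcal E_0\le16^NL^{-1}+2L^{4\delta/5}\le L^\delta.$$

Finally, suppose that $V(z)\ge L^{-\varepsilon_0}$. Then $V(z)\ge8\eta_0$, so Lemma 4.4 provides $\xi\in\Xi(\eta_0)$ with $\cos(\xi\cdot z)\le\frac12$. Thus $|\xi\cdot z|\ge1$, and $\int_E\|\xi\cdot u\|^2d\nu\le\mathcal E_0\le L^\delta$. ∎

### 4.4. Comparison of two scales (proof of Lemma 4.5)

We sort the jumps by their direction as seen by $\Xi(\eta)$. A random walk that uses jumps of a single direction is almost one-dimensional, and so it returns.

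*Step 1: Sorting the jumps.* Let $\mu$ be given by Lemma 4.4. We may remove from $E$ the points with $|u|_\eta=0$, since they also have $|u|_{\eta'}=0$. Then $0<|u|_\eta\le\frac12$ on $E$. Define
$$k(u)=\big\lfloor1/(2|u|_\eta)\big\rfloor\ge1,\qquad w(u)=k(u)\,u.$$
Then $\frac14\le k(u)|u|_\eta\le\frac12$, and
$$[\xi\cdot w(u)]=k(u)[\xi\cdot u]\in\big[-\tfrac12,\tfrac12\big],\qquad\xi\in\Xi(\eta). \tag{4.3}$$
As $\cos\frac12>\frac12$, Lemma 4.4 shows that $w(u)\in U(8\eta)$.

Take a maximal subset of $U(8\eta)$ whose points are at mutual $V$-distance at least $2\eta^5$. Comparing volumes shows that it has at most $|U(9\eta)|/|U(\eta^5)|$ points. So $U(8\eta)$ splits into at most that many Borel sets of $V$-diameter at most $4\eta^5$. Partition $E$ into *classes* according to the set that contains $w(u)$. If $u$ and $u_0$ lie in the same class, then by (4.3)
$$\big|k(u)[\xi\cdot u]-[\xi\cdot w(u_0)]\big|=\|\xi\cdot(w(u)-w(u_0))\|\le4K\eta^4\le\eta^3,\qquad\xi\in\Xi(\eta). \tag{4.4}$$

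Call a class *heavy* if the integral of $k^{-2}$ over it with respect to $\nu$ exceeds $\eta^{-6}$. Since $|u|_{\eta'}\le1/k(u)$, every other class contributes at most $\eta^{-6}$ to $\int_E|u|_{\eta'}^2d\nu$. It is therefore enough to prove that
$$|u_0|_{\eta'}\le4\eta\,|u_0|_\eta\qquad\text{for every }u_0\text{ in a heavy class}. \tag{4.5}$$

*Step 2: A random walk along one class.* Fix such a $u_0$ and put $w_0=w(u_0)$. We claim that
$$V(jw_0)\le10\eta\qquad\text{for all integers }1\le j\le1/\eta. \tag{4.6}$$

Choose a subset $A$ of the class with $\nu(A)<\infty$ and $m:=\int_Ak^{-2}d\nu\ge\eta^{-6}$. Let $u_1,u_2,\dots$ have law $\nu|_A/\nu(A)$ and let $\sigma_1,\sigma_2,\dots$ be symmetric signs, all independent. Define
$$Z_n=jw_0+\sum_{i=1}^n\sigma_iu_i,\qquad S_n=j+\sum_{i=1}^n\frac{\sigma_i}{k(u_i)},\qquad\Theta_n(\xi)=\sum_{i=1}^n\sigma_i\Big([\xi\cdot u_i]-\frac{[\xi\cdot w_0]}{k(u_i)}\Big).$$
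Then
$$\xi\cdot Z_n\equiv S_n[\xi\cdot w_0]+\Theta_n(\xi)\pmod{2\pi}. \tag{4.7}$$

Let $R=2\eta^{-2}$, and let $\tau$ be the exit time of $S$ from $(0,R)$. It has finite mean, and $S_\tau\in(-1,0]\cup[R,R+1)$. Wald's identities give
$$\mathbb P(S_\tau\ge R)\le\frac{j+1}R\le\eta,\qquad\frac{m\,\mathbb E\tau}{\nu(A)}=\mathbb E\sum_{i=1}^\tau k(u_i)^{-2}=\mathbb E(S_\tau-j)^2\le R^2.$$
For each $\xi\in\Xi(\eta)$, the sequence $\Theta_n(\xi)$ is a martingale, and (4.4) gives $\mathbb E\,\Theta_\tau(\xi)^2\le\eta^6R^2=4\eta^2$. Hence
$$\mathbb P\big(\|\Theta_\tau\|_{L^2(\mu)}\ge\tfrac12\big)\le16\eta^2.$$

Suppose that $S_\tau\le0$ and $\|\Theta_\tau\|_{L^2(\mu)}<\frac12$. Then at $n=\tau$ the right side of (4.7) has $L^2(\mu)$ norm less than $1$. So $\int\cos(\xi\cdot Z_\tau)\,d\mu>\frac12$, and $V(Z_\tau)<8\eta$ by Lemma 4.4. In all other cases we use $V\le1$.

Because $\mathcal L_{\gamma^A}V\ge-1$, the sequence $V(Z_n)+n/(2\nu(A))$ is a submartingale. Therefore
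$$V(jw_0)\le\mathbb EV(Z_\tau)+\frac{\mathbb E\tau}{2\nu(A)}\le8\eta+\eta+16\eta^2+\frac{R^2}{2m}\le9\eta+18\eta^2.$$
Since $\eta\le1/(4K)\le1/32$, this proves (4.6).

*Step 3: Conclusion.* Let $\xi\in\Xi(\eta')\subset\Xi(\eta)$. By (4.6), $\|j\,\xi\cdot w_0\|\le10K\eta/\eta'\le\frac12$ for $1\le j\le1/\eta$. Induction on $j$ then gives $j\,|[\xi\cdot w_0]|\le\frac12$ in this range, so $|[\xi\cdot w_0]|\le\eta$. By (4.3),
$$\|\xi\cdot u_0\|\le\eta/k(u_0)\le4\eta\,|u_0|_\eta.$$
This is (4.5). ∎

## 5. Construction of Successful Feller Couplings

### 5.1. A Lyapunov function

We combine the coupling norms at all scales into a single function. This yields a rule that depends only on the current difference. Large differences are handled by the next lemma, which is proved in Appendix A.

**Lemma 5.1.** *Suppose that $q(\xi)\to\infty$ as $|\xi|\to\infty$, and let $r>0$ and $\theta\in(0,1)$. There are $c>0$ and a continuous function $\Phi$ with $c|z|^\theta\le\Phi(z)\le|z|^\theta$ such that, for each $|z|\ge r$, some move satisfies $\mathcal L_\gamma\Phi(z)\le-c|z|^{\theta-2}$.*

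**Proposition 5.2.** *Assume the hypotheses of Theorem 4.1 and let $\theta\in(0,1)$. There are $\varepsilon\in(0,\theta]$, a continuous function $F\ge0$, and moves $\{\gamma_z\}_{z\ne0}$ such that:*

(i) *$F(z)\le C\max\{|z|^\varepsilon,|z|^\theta\}$ for all $z$, and $F(z)\ge c|z|^\theta$ for $|z|\ge1$;*

(ii) *$\mathcal L_{\gamma_z}F(z)\le-c(1+|z|)^{\theta-2}$ for $z\ne0$;*

(iii) *$z\mapsto\gamma_z$ is continuous in total variation on $\mathbb R^d\setminus\{0\}$.*

*Proof.* Let $W_k$ be the function in Proposition 3.2(iii) for $L=2^k$ and $\delta=2^{-k\varepsilon_0}$. Put $\varepsilon=\min\{\varepsilon_0/2,\theta\}$ and $e_k=2^{-k\varepsilon}$. By Theorem 4.1, $W_k(z)\le2^{1-k\varepsilon_0}$ when $|z|\le2^{1-k}$ and $k$ is large. So there is an integer $k_0\ge4\mathfrak m+2$ such that
$$kW_k(z)+|z|^2+e_k<e_{k-1}\qquad\text{for }k>k_0,\ |z|\le2^{1-k}. \tag{5.1}$$
Take $\Phi$ from Lemma 5.1 with $r=2^{-k_0}$, and define
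$$F_{k_0}=\Phi+e_{k_0},\qquad F_k=kW_k+|\cdot|^2+e_k\quad(k>k_0),\qquad F=\inf_{k\ge k_0}F_k.$$

Property (i) follows from (5.1) and the bounds $\min\{\Phi,|\cdot|^2\}\le F\le\Phi+1$. By Proposition 3.2(ii), the infimum is locally a finite minimum away from the origin. Together with (i), this shows that $F$ is continuous.

Fix $z\ne0$ and an index $k$ with $F(z)=F_k(z)$. Then $\mathcal L_\gamma F(z)\le\mathcal L_\gamma F_k(z)$ for every move. Moreover $|z|>2^{-k}$, since otherwise (5.1) would give $F_{k+1}(z)<e_k\le F_k(z)$.

If $k=k_0$, Lemma 5.1 applies at $z$. If $k>k_0$, then $g_{2^k}(z)=1$. Also $W_k(z)<1$, since otherwise $F_k(z)>2+|z|^2\ge F_{k_0}(z)$. Hence some move satisfies $\mathcal L_\gamma F_k(z)\le-k+4\mathfrak m\le-1$.

In both cases there is a move with $\mathcal L_\gamma F(z)<-c(1+|z|)^{\theta-2}$, where $c$ does not depend on $z$. By continuity, the same move satisfies this inequality near $z$. Combining these moves by a locally finite partition of unity on $\mathbb R^d\setminus\{0\}$ gives (ii) and (iii). ∎

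### 5.2. Proof of Theorem 2.4

*Step 1: Reduction.* Consider a general process in $\mathcal G_d(\alpha,\beta)$. Let $\nu_1$ be the restriction of $\nu$ to $\overline{B_1}$, and now let $\mathfrak m=\int|u|^2d\nu_1$. Let $\Pi$ be the orthogonal projection onto $\ker\Sigma$, and put $O=\{z:\Pi z\ne0\}$. If $O$ is empty, only the second stage below is needed.

Otherwise let $\nu_0$ be the image of $\nu_1$ under $\Pi$, with its mass at the origin removed. For $\xi\in\ker\Sigma$,
$$\int(1-\cos\xi\cdot u)\,d\nu_0=q(\xi)+O(1).$$
Condition (2.4) is preserved when the dimension decreases, so Proposition 5.2 applies to $\nu_0$.

Let $\kappa(u_0,du)$ be the disintegration of $\nu_1$ along $\Pi$ for $u_0\ne0$, and put $\kappa(0,\cdot)=\delta_0$. Applying $\kappa\otimes\kappa$ lifts moves for $\nu_0$ to moves for $\nu_1$. We obtain moves $\{\gamma_z\}_{z\in O}$, continuous in total variation, with
$$\mathcal L_{\gamma_z}(F\circ\Pi)(z)\le-c(1+|\Pi z|)^{\theta-2}. \tag{5.2}$$

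*Step 2: The coupling.* Write
$$\gamma_z(du,dv)=\nu(du)\,p_z(u,dv)+\delta_0(du)\,\mu_z(dv),$$
where $p_z$ is a subprobability kernel and $\mu_z$ is a finite measure. These can be chosen measurable in $z$, since $\gamma_z$ is a locally finite combination of fixed moves. Let $X$ be the Lévy process, with Gaussian part $\Sigma^{1/2}\mathsf B$. We construct $Z$ in two stages and put $Y=X-Z$.

In the *first stage*, suppose that $Z_{t-}=z\in O$. When $X$ jumps by $u$, the process $Y$ jumps by $v$ with probability $p_z(u,dv)$, and by $u$ with the remaining probability. In addition, $Y$ jumps alone by $v$ at rate $\mu_z(dv)$. Otherwise $Y$ copies the increments of $X$. Between changes of $Z$, the pair thus evolves as the Lévy coupling (3.1), and $Z$ is a jump process with generator $\mathcal L_{\gamma_z}$.

Let $T_1$ be the first time at which $Z$ lies outside $O$ or its jumps accumulate. Up to $T_1$, the process $Z$ is a martingale whose predictable quadratic variation grows at rate at most $4\mathfrak m$. So $Z$ has a limit at a finite accumulation time, and we take this limit as $Z_{T_1}$. The jump rates are locally bounded on $O$. Hence $Z_{T_1}\notin O$ whenever $T_1<\infty$.

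The *second stage* is the reflection coupling [13]. Write $Z_{T_1}=r\Sigma^{1/2}e$, with $r\ge0$ and $e$ a unit vector in the range of $\Sigma$. Put
$$Z_t=\big(r+2e\cdot(\mathsf B_t-\mathsf B_{T_1})\big)\,\Sigma^{1/2}e \tag{5.3}$$
until this vanishes, and $Z=0$ afterwards. If $Z_{T_1}=0$, which is always the case when $\Sigma=0$, we simply keep $Z=0$.

The rules depend only on the current value of $Z$, so $(X,Y)$ is a time-homogeneous strong Markov process. The process $e^{i\xi\cdot Y_t+t\psi(\xi)}$ is a martingale up to each jump time of $Z$. By bounded convergence and the quasi-left-continuity of $X$, it is a martingale up to $T_1$. It remains one after $T_1$, because (5.3) only reflects the Brownian increments. So $Y$ is a copy of the Lévy process, and $(X,Y)$ is a Markovian coupling.

*Step 3: The meeting time.* Let $z=x-y$ and $R\ge1$, and let $\sigma$ be the first time at which $|\Pi Z|\ge R$. Apply Dynkin's formula with (5.2) up to the $n$-th jump of $Z$, and let $n\to\infty$. This gives
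$$\mathbb P(\sigma<T_1)\le CF(\Pi z)R^{-\theta},\qquad\mathbb E(T_1\wedge\sigma)\le CF(\Pi z)R^{2-\theta}.$$
Choosing $R=\max\{1,\sqrt t\}$, we obtain
$$\mathbb P(T_1>t)\le CF(\Pi z)\max\{t^{-1},t^{-\theta/2}\}. \tag{5.4}$$
For $t\le1$ we also use $\min\{1,x\}\le x^{\theta/2}$. After replacing $\varepsilon$ by $\varepsilon\theta/2$, we get $\mathbb P(T_1>t)\le C\omega(z)t^{-\theta/2}$ for all $t>0$, where $\omega(z)=\max\{|z|^\varepsilon,|z|^\theta\}$.

Lenglart's inequality [19, Proposition IV.4.7] now yields
$$\mathbb E|Z_{T_1\wedge t}-z|\le3\,\mathbb E\sqrt{4\mathfrak m(T_1\wedge t)}\le C\omega(z)\,t^{(1-\theta)/2}.$$
Given the first stage, the second lasts longer than $t$ with probability at most $C|Z_{T_1}|/\sqrt t$. Therefore
$$\mathbb P(T>2t)\le\mathbb P(T_1>t)+\min\Big\{1,\frac{C|z|}{\sqrt t}\Big\}+\frac C{\sqrt t}\,\mathbb E|Z_{T_1\wedge t}-z|\le C\omega(z)\,t^{-\theta/2}.$$
This proves (2.5).

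*Step 4: The Feller property.* Write $\mathbf X=(X,Y)$. For $f\in C_0(\mathbb R^{2d})$, put $h(t,\mathbf x)=\mathbb E^{\mathbf x}f(\mathbf X_t)$. Each coordinate is a copy of one fixed Lévy process. Hence $h(t,\cdot)$ vanishes at infinity, and $h$ is continuous in $t$ uniformly in $\mathbf x$. It remains to prove continuity in $\mathbf x$ for $t>0$.

Let $\mathcal D=\{(x,y):\Pi(x-y)=0\}$. By (5.3), the restriction of $h(t,\cdot)$ to $\mathcal D$ is continuous. Suppose that the starting point tends to some $\mathbf x\in\mathcal D$. By (5.4), $T_1\to0$ in probability, and so $\mathbf X_{T_1}\to\mathbf x$ in probability. The strong Markov property at $T_1$ then shows that $h$ is jointly continuous at every point of $[0,\infty)\times\mathcal D$.

Now let $\mathbf x\notin\mathcal D$. Let $\tau$ be the minimum of $t$ and the exit time of $\mathbf X$ from the compact set $\{|(x,y)|\le R,\ |\Pi(x-y)|\ge\delta\}$. Construct the pairs started at $\mathbf x$ and at a nearby point $\mathbf x'$ from the same increments of $X$, and couple their other random choices maximally. In states $z$ and $z'$, these choices differ at a rate bounded by the total variation norm of $\gamma_z-\gamma_{z'}$. So the two pairs have identical increments up to $\tau$ with probability tending to one as $\mathbf x'\to\mathbf x$. Consequently
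$$\limsup_{\mathbf x'\to\mathbf x}|h(t,\mathbf x')-h(t,\mathbf x)|\le\mathbb E^{\mathbf x}\operatorname{osc}h\,(t-\tau,\mathbf X_\tau),$$
where $\operatorname{osc}h$ is the oscillation of $h$ at a point.

This oscillation is bounded and upper semicontinuous, and it vanishes at time zero and on $[0,t]\times\mathcal D$. Letting $\delta\to0$ bounds the left side by $C\,\mathbb P^{\mathbf x}(\sup_{s\le t}|\mathbf X_s|\ge R)$. Letting $R\to\infty$ completes the proof. ∎

## 6. Lévy Processes Without Successful Markovian Couplings

We turn to Theorem 2.6. The class $\mathcal G_d(\alpha,\beta)$ grows as $\alpha$ decreases, so we may assume that
$$\frac1\alpha=\frac1\beta+\frac12+\frac2d.$$

### 6.1. Construction of the Lévy measure

The atoms come in generations. Put $b_k=1/\beta+1/k$ and $\ell_1=1$. Given $\ell_k$, define
$$\Lambda_k=e^{\ell_k},\qquad s_k=\Lambda_k^{-b_k},\qquad\sigma_k=\Lambda_k^{1/2}s_k,\qquad M_k=\lceil\ell_k^2\Lambda_k\rceil,\qquad\rho_k=s_kM_k^{-2/d}.$$
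Determine $\ell_{k+1}$ by the equation
$$\sigma_{k+1}=\rho_k/\ell_k.$$
This is possible because $b_{k+1}>\frac12$. It gives $(b_{k+1}-\frac12)\ell_{k+1}\ge(b_k+\frac2d)\ell_k$, so $\ell_k$ grows at least geometrically. Also $\rho_{k+1}\le\sigma_{k+1}\le\rho_k\le e^{-1/2}\sigma_k$. In particular, $\rho_k$ decreases to zero, and
$$\sum_{k>n}\sigma_k^2\le2\rho_n^2/\ell_n^2,\qquad M_1+\dots+M_k\le CM_k. \tag{6.1}$$
Finally, put $R_k=\Lambda_k^{1/2}/\sigma_{k+1}$. This sequence increases, and $R_k=\Lambda_k^{1/\alpha+o(1)}$.

Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ with $\#I_k=M_k$. For points $a_1,a_2,\ldots\in\mathbb R^d$, let
$$D_i=\big\{\pm(a_i+v):v\in\{0,a_i,\pm a_1,\dots,\pm a_{i-1}\}\big\}.$$
These will be the possible jumps of $X-Y$ in which $i$ is the largest index involved. The following lemma is proved in Appendix B.

**Lemma 6.1.** *One can choose $a_i\in B_{s_k}$, for $i\in I_k$ and $k\ge1$, so that:*

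(A) *the $a_i$ are linearly independent over $\mathbb Q$;*

(B) *for all large $k$ and all $|\xi|\le R_k$, we have $M_k^{-1}\sum_{i\in I_k}(1-\cos\xi\cdot a_i)\ge c\min\{1,s_k^2|\xi|^2\}$;*

(C) *for all large $k$ and all $w\in\mathbb R^d$, at most $\ell_k$ indices $i\in I_k$ satisfy $\operatorname{dist}(w,D_i)\le\rho_k$.*

Let $G$ be the group generated by the $a_i$. Define
$$\nu=\sum_k\lambda_k\sum_{i\in I_k}(\delta_{a_i}+\delta_{-a_i}),\qquad\lambda_k=\Lambda_k/M_k\le\ell_k^{-2}.$$
Generation $k$ has second moment at most $2\sigma_k^2$, so $\nu$ is a Lévy measure. It is carried by $B_1$. We consider the symmetric pure jump process with this Lévy measure.

**Proposition 6.2.** *This process belongs to $\mathcal G_d(\alpha,\beta)$.*

*Proof.* The upper bound is automatic when $\beta=2$. If $\beta<p\le2$, then $1-\cos x\le2|x|^p$, and hence
$$q(\xi)\le4|\xi|^p\sum_k\Lambda_k^{1-p/\beta}\le C|\xi|^p.$$

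For the lower bound, fix $0<\alpha'<\alpha$, so that $\Lambda_k\ge R_k^{\alpha'}$ for large $k$. If $k$ is large and $R_{k-1}\le|\xi|\le R_k$, then (B) gives
$$q(\xi)\ge c\min\{\Lambda_k,\sigma_k^2|\xi|^2\}=c\min\big\{\Lambda_k,\ \Lambda_{k-1}(|\xi|/R_{k-1})^2\big\}\ge c|\xi|^{\alpha'}.\qquad∎$$

### 6.2. Proof of Theorem 2.6

Let $(X,Y)$ be an immersion coupling with $z=x-y\notin G$. Let $X^k$ be the sum of the jumps of $X$ that belong to generation $k$, and define $Y^k$ in the same way. These are martingales in the common filtration. With $Z^k=X^k-Y^k$, we have $X-Y=z+\sum_kZ^k$.

For $i\in I_k$, let $N_i$ count the jumps $\pm a_i$ of $X$ together with those of $Y$. It is a sum of four Poisson processes in the common filtration. Its compensator is therefore $4\lambda_kt$, whatever the coupling.

*Step 1: Removing the first and last generations.* Fix $t,\delta>0$ and $j\ge1$. The first $j$ generations make finitely many jumps before time $t$. So there is a finite set $H$, contained in the group generated by the atoms of these generations, such that
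$$\mathbb P\Big(-\sum_{k\le j}Z^k_s\in H\text{ for all }s\le t\Big)\ge1-\delta.$$
For $n>j$, Doob's inequality and (6.1) give
$$\mathbb P\Big(\sup_{s\le t}\Big|\sum_{k>n}Z^k_s\Big|>\rho_n\Big)\le16t\,\ell_n^{-2}.$$
Outside the two exceptional events, $T<t$ implies that the step process
$$W=z+\sum_{j<k\le n}Z^k$$
visits $H_n=H+\overline{B_{\rho_n}}$ before time $t$. Since $z\notin G$, we have $W_0\notin H_n$ for large $n$. So $W$ must enter $H_n$ by a jump.

*Step 2: The rate of entrance.* Call an index $i\in I_{j+1}\cup\dots\cup I_n$ *active* at $w$ if $w+D_i$ meets $H_n$. Suppose that $W$ jumps into $H_n$ at time $s$, and let $i$ be the largest index involved in that jump. Then the jump belongs to $D_i$. So $i$ is active at $W_{s-}$, and $N_i$ jumps at time $s$. By the compensation formula, the probability of an entrance before time $t$ is at most
$$4t\,\sup_w\sum_{k=j+1}^n\lambda_k\,\#\{i\in I_k:i\text{ is active at }w\}. \tag{6.2}$$

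Fix $J>j$ so large that (C) holds for all $k>J$, and let $n>J$. For $J<k\le n$ we have $\rho_n\le\rho_k$, so generation $k$ has at most $\ell_k\,\#H$ active indices. These generations contribute at most $\#H\sum_{k>J}\ell_k^{-1}$ to the sum in (6.2).

Now suppose that two indices $i<i'$ from the generations $j+1,\dots,J$ are active at the same point. Then
$$|e'-e-h'+h|\le2\rho_n\qquad\text{for some }e\in D_i,\ e'\in D_{i'},\ h,h'\in H.$$
The vector on the left is an integer combination of atoms in which $a_{i'}$ has nonzero coefficient. By (A), it is nonzero. It ranges over a finite set that does not depend on $n$, so the inequality is impossible for large $n$. These generations therefore have at most one active index in total, and they contribute at most $\ell_{j+1}^{-2}$.

*Step 3: Conclusion.* For all large $n$ we have shown that
$$\mathbb P(T<t)\le\delta+16t\,\ell_n^{-2}+4t\Big(\ell_{j+1}^{-2}+\#H\sum_{k>J}\ell_k^{-1}\Big).$$
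Let $n\to\infty$, then $J\to\infty$, then $\delta\to0$, and finally $j\to\infty$. We obtain $\mathbb P(T<t)=0$ for every $t$. Together with Proposition 6.2, this proves Theorem 2.6. ∎

## Appendix A. Large Differences (Proof of Lemma 5.1)

For $\kappa>0$ let
$$\Phi_0(z)=\sum_{l=1}^d\big(z_l^2+\kappa|z|^2\big)^{\theta/2}.$$
This function is homogeneous of degree $\theta$, and it is smooth and positive away from the origin. Let $S_i$ be the set of unit vectors $z$ with $|z_i|=\max_l|z_l|$.

We estimate $\partial_i^2\Phi_0$ on $S_i$. As $\kappa\to0$, the contribution of the term $l=i$ tends uniformly to $\theta(\theta-1)|z_i|^{\theta-2}\le-\theta(1-\theta)$. By the concavity of $x\mapsto x^{\theta/2}$, every other term contributes at most $\kappa^{\theta/2}$. Fix $\kappa$ so small that $\partial_i^2\Phi_0<0$ on $S_i$ for every $i$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. By compactness, homogeneity and Taylor's formula, there is $\delta\in(0,\frac12)$ such that
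$$\Delta_w\Phi_0(z)\le-c|z|^{\theta-2}\qquad\text{if }|z|\ge1/\delta,\quad z/|z|\in S_i,\quad|w-\mathbf e_i|\le\delta. \tag{A.1}$$

For every $\rho>0$, the set $\operatorname{supp}\nu\cap B_\rho$ spans $\mathbb R^d$, since otherwise $q$ would be bounded along a line. So there is an invertible matrix $\mathsf A$ with columns in $\operatorname{supp}\nu$ and operator norm at most $\delta r$. Let $\Phi$ be a small positive multiple of $\Phi_0\circ\mathsf A^{-1}$, chosen so that $\Phi(z)\le|z|^\theta$.

If $|z|\ge r$, then $|\mathsf A^{-1}z|\ge1/\delta$, and the direction of $\mathsf A^{-1}z$ lies in some $S_i$. The set $E=\mathsf A(\mathbf e_i+B_\delta)$ satisfies $0<\nu(E)<\infty$. By (3.2) and (A.1), $\mathcal L_{\gamma^E}\Phi(z)\le-c|z|^{\theta-2}$. ∎

## Appendix B. Choice of the Atoms (Proof of Lemma 6.1)

Choose the points independently, with $a_i$ uniform in $B_{s_k}$ for $i\in I_k$. Property (A) holds almost surely. For (B) and (C), we show that the probabilities of failure in generation $k$ are summable. The Borel–Cantelli lemma then finishes the proof.

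*Property (B).* Put
$$\phi_k(\zeta)=M_k^{-1}\sum_{i\in I_k}\big(1-\cos(\zeta\cdot a_i/s_k)\big).$$
This function is $1$-Lipschitz. By (2.1), its mean is at least some $c_1>0$ when $|\zeta|\ge1$. The region $1\le|\zeta|\le s_kR_k$ has a net of mesh $c_1/4$ with at most $CM_k^C$ points. By Hoeffding's inequality, $\phi_k\ge c_1/4$ on the whole region, except with probability at most $CM_k^Ce^{-cM_k}$.

For $0<|\zeta|<1$, the bounds $x^2/3\le1-\cos x\le x^2/2$ on $[-1,1]$ give $\phi_k(\zeta)\ge\frac23|\zeta|^2\phi_k(\zeta/|\zeta|)$. Taking $\zeta=s_k\xi$ yields (B).

*Property (C).* Since $D_i\subset B_2$ and $\rho_k<1$, only points $w\in B_3$ matter. This ball has a net of mesh $\rho_k$ with at most $e^{C\ell_k}$ points. It suffices to count, for each $w$ in the net, the indices $i\in I_k$ with $\operatorname{dist}(w,D_i)\le2\rho_k$.

Given $a_1,\dots,a_{i-1}$, this event requires $a_i$ to lie in one of at most $4i$ balls of radius $2\rho_k$. By (6.1), its conditional probability is at most
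$$4i\,(2\rho_k/s_k)^d\le C/M_k.$$
Let $n=\lceil\ell_k\rceil$. The probability that the event occurs for at least $n$ indices is at most $\binom{M_k}{n}(C/M_k)^n\le C^n/n!$. So (C) fails in generation $k$ with probability at most $e^{C\ell_k}C^n/n!$. This is summable in $k$, because $\ell_k$ grows at least geometrically. ∎
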